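# Tight Approximability of Minimum-Cost Sequential Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential covariate adjustment expresses the joint effect of $m$ treatments through covariates collected stage by stage. Graphical methods can test a proposed adjustment set and prune it to a minimal one (Jung et al., 2024), but a minimal set can be $m$ times larger than necessary. In this paper, we ask how close an efficient algorithm can come to the *cheapest* set. We first characterize the problem as a vertex cut problem in a growing sequence of graphs. We then give an algorithm with approximation ratio $6\ln(m+1)$ that is polynomial for every fixed $m$, and one with ratio $O(\log m\log\log m)$ that is polynomial in $m$ as well. Finally, we prove that the problem is NP-hard for two treatments and that, under the Unique Games Conjecture, every ratio below $\frac12\lfloor\log_4 m\rfloor$ is NP-hard to achieve. The optimal ratio for $m$ treatments is therefore $\Theta(\log m)$. Both lower bounds hold with unit costs, one outcome and no hidden variables.

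## 1 Introduction

A covariate must be measured before it can be adjusted for, so the design of an observational study calls for an adjustment set of low cost. In the static setting this task is solved. Cheapest adjustment sets are minimum vertex cuts in a moral graph, for any number of treatments (van der Zander et al., 2019). For one treatment, the most efficient of the cheapest sets can also be found by network flows (Smucler and Rotnitzky, 2022).

Less is known for sequential adjustment, or the g-formula (Robins, 1986). Pearl and Robins (1995) and Dawid and Didelez (2010) construct admissible sequences of covariates, and Rotnitzky and Smucler (2020) compare such sequences by variance. Jung et al. (2024) introduce the sequential adjustment criterion (SAC) for multiple outcomes. To reduce the cost of evaluating the formula, they compute a set from which no covariate can be dropped. None of these methods bounds the total cost against the optimum, and to our knowledge the approximability of that optimum has not been studied.

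We determine it up to a constant factor for every fixed number of treatments. Table 1 compares the guarantees.

**Table 1: Guarantees on the cost of an adjustment set for $m$ treatments**

| Method | Sequential | Ratio to the optimum | Time |
|---|---|---|---|
| Minimum cut (van der Zander et al., 2019) | ✗ | 1 | polynomial |
| Minimal sets (Jung et al., 2024) | ✓ | can reach $m$ | polynomial |
| Thm. 2 | ✓ | $6\ln(m+1)$ | $m!\cdot$ polynomial |
| Thm. 3 | ✓ | $O(\log m\log\log m)$ | polynomial |
| Lower bound under UGC (Thm. 5) | ✓ | $\frac12\lfloor\log_4 m\rfloor$ | polynomial for fixed $m$ |

The paper makes three contributions:

1. We show that the cheapest sequential adjustment set is a cheapest *sequential cut*, which separates each treatment from its own targets in a graph that grows over time.
2. We give two approximation algorithms for sequential cuts.
3. We prove NP-hardness for two treatments, and a logarithmic lower bound that matches the first algorithm.

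The logarithmic lower bound assumes the Unique Games Conjecture (UGC) of Khot (2002). A recent preprint presents a proof of the conjecture (OpenAI, 2026), which would remove this assumption. All proofs are in Sec. A.

## 2 Preliminaries

**Graphs.** Let $\mathcal G$ be an acyclic causal graph. We replace each bidirected edge by a latent common parent, so that $\mathcal G$ is a DAG. Parents, ancestors and descendants are written $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$. Every vertex is its own ancestor and descendant. For an ordered set, the superscript $(i)$ selects the indices up to $i$, and $\ge i$ selects those from $i$ on.

The treatments $\mathbf X=(X_1,\dots,X_m)$ come in a given topological order. The outcomes are partitioned as $\mathbf Y=(\mathbf Y_0,\dots,\mathbf Y_m)$ so that $\mathbf Y^{\ge i}=\mathbf Y\cap\mathrm{De}(\mathbf X^{\ge i})$ for $i\ge1$, as in Jung et al. (2024). The remaining vertices, observed or latent, form the set $\mathbf N$.

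**Sequential Adjustment.** For disjoint observed sets $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_m)$ in $\mathbf N$, let $\mathbf K_i:=\mathbf X^{(i-1)}\cup\mathbf Y^{(i-1)}\cup\mathbf Z^{(i)}$. Sets with an index out of range are empty.

**Definition 1 (Sequential Adjustment Set (Jung et al., 2024)).** *$\mathbf Z$ is a sequential adjustment set if every causal model compatible with $\mathcal G$ that has a positive density satisfies*

$$P(\mathbf y\mid \mathrm{do}(\mathbf x))=\sum_{\mathbf z}\prod_{j=0}^m P(\mathbf y_j,\mathbf z_{j+1}\mid \mathbf k_j,x_j).\tag{1}$$

Sums are read as integrals for continuous variables. We use the following sufficient condition, the multi-outcome sequential back-door (mSBD) criterion.

**Proposition 1 (Pearl and Robins, 1995; Jung et al., 2020).** *Suppose that, for every $i$, the set $\mathbf Z_i$ avoids $\mathrm{De}(\mathbf X^{\ge i})$, and $\mathbf K_i$ d-separates $X_i$ from $\mathbf Y^{\ge i}$ once the edges out of $X_i$ and into $\mathbf X^{\ge i+1}$ are removed. Then $\mathbf Z$ is a sequential adjustment set.*

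**Costs.** Each $v\in\mathbf N$ has a cost $c_v$, which is a nonnegative rational or $\infty$. Latent vertices cost $\infty$. The cost $c(\cdot)$ of a set is the sum of the costs of its members. We write $\mathrm{OPT}$ for the least value of $c(\mathbf Z^{(m)})$ over all sequential adjustment sets.

## 3 Limitations of Stagewise Selection

Existing methods choose $\mathbf Z_i$ one stage at a time. Even an optimal choice at each stage can be poor overall. Consider unit costs and the graph

$$X_i\leftarrow W_i\leftarrow C\to Y,\qquad X_i\to Y\qquad(i=1,\dots,m).\tag{2}$$

The sequence $\mathbf Z_i=\{W_i\}$ satisfies Prop. 1. No $\mathbf Z_i$ can be empty given its predecessors, since the displayed back-door path would be open. The sequence is thus minimal in the sense of Jung et al. (2024, Def. 8), and each stage has the least possible size. It uses $m$ covariates. However, $(\{C\},\emptyset,\dots,\emptyset)$ also satisfies Prop. 1 and uses one.

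Coordinating the stages is delicate, because a covariate chosen for one stage may be a collider that opens a path at another. The next section removes this difficulty.

## 4 Minimum-Cost Sequential Adjustment

Let $\mathbf B$ be the set of vertices having a directed path to $\mathbf Y$ that contains no treatment. In particular, $\mathbf Y\subseteq\mathbf B$. Define

$$\mathbf A_i:=\mathbf B\cup\mathrm{An}(\mathbf X^{(i)}),\qquad \mathbf D_i:=\mathbf B\cap\mathrm{De}(\mathbf X^{\ge i}),\qquad \mathbf T_i:=(\mathrm{Pa}(\mathbf D_i)\setminus\mathbf D_i)\cap\mathbf N.$$

**Definition 2 (Sequential Cut).** *The stage graph $\mathcal H_i$ is the undirected graph on $\mathbf N\cup\mathbf X$ obtained by making $(\mathrm{Pa}(w)\cap\mathbf N)\cup(\{w\}\setminus\mathbf Y)$ a clique for each $w\in\mathbf A_i$. A set $\mathbf S\subseteq\mathbf N$ is a sequential cut if, for every $i$, it meets every path from $X_i$ to $\mathbf T_i$ in $\mathcal H_i$, possibly at the last vertex.*

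The sets $\mathbf A_i$ increase with $i$, as do the ancestral sets of Pearl and Robins (1995, Lemma 2). Hence $\mathcal H_1\subseteq\dots\subseteq\mathcal H_m$. The target sets $\mathbf T_i$ need not be nested.

**Theorem 1 (Cut Characterization).**

1. *If $\mathbf Z$ is a sequential adjustment set, then $\mathbf Z^{(m)}$ is a sequential cut.*
2. *If $\mathbf S$ is a sequential cut of observed vertices, then $\mathbf Z^{(i)}:=\mathbf S\cap(\mathbf A_i\setminus\mathbf D_i)$ defines a sequential adjustment set that satisfies the mSBD criterion.*

*Consequently, $\mathrm{OPT}$ is the least cost of a sequential cut.*

In the graph (2), $\mathbf T_i=\{C\}$, and $\mathcal H_i$ consists of the paths $X_j-W_j-C$ for $j\le i$. A set is a sequential cut exactly when it contains $C$ or all the $W_j$.

We prove Thm. 1 from Def. 1 directly, so our lower bounds cover every valid set, whichever criterion certifies it. The sets returned by our algorithms satisfy the mSBD criterion, and hence the SAC (Jung et al., 2024, Cor. 1).

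Supersets of sequential cuts are sequential cuts. Thus $\mathrm{OPT}<\infty$ exactly when the vertices of finite cost form one, which we assume from now on. For $m=1$ the problem is a minimum vertex cut, so we also assume $m\ge2$.

### 4.1 Constructing Near-Cheapest Adjustment Sets

Assign a length $\ell_v\ge0$ to each vertex, with $\ell_v=0$ on treatments and on vertices of infinite cost. These vertices contribute zero to all sums of the form $\sum c_v\ell_v$. Consider the linear program

$$\text{minimize }\ L=\sum_v c_v\ell_v\quad\text{subject to}\quad\sum_{v\in P}\ell_v\ge1\ \text{ for all } i \text{ and all } X_i\text{–}\mathbf T_i\text{ paths }P\text{ in }\mathcal H_i.\tag{3}$$

It can be solved in polynomial time, with shortest paths as a separation oracle.

We round it by region growing (Garg et al., 1996). The usual analysis cuts out a ball and discards its interior. That fails here, because a ball around $X_i$ may contain an earlier treatment together with its targets.

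Algo. 1 therefore guesses a forest that records which treatments are connected to one another in an optimal solution, and from which stage on. This extends the guessing of a terminal partition (Dahlhaus et al., 1994). Given the forest, each cut can be charged to the shell *outside* its ball.

**Algorithm 1: cheapSCA$(\mathbf X,\mathbf Y,\mathcal G,c)$**

For each of the $m!$ maps $p$ with $p(j)\in\{j+1,\dots,m\}\cup\{\bot\}$, do the following.

1. Write $j\prec i$ if $i$ is reached from $j$ by applying $p$ one or more times.
2. Form $\mathcal H_i^+$ by adding to $\mathcal H_i$ the edges $X_j-X_k$ with $j\prec k\le i$. Let $\mathbf T_i^+:=\mathbf T_i\cup\{X_j:j<i,\ j\not\prec i\}$.
3. Solve (3) for $(\mathcal H_i^+,\mathbf T_i^+)_{i\le m}$. If it is infeasible, skip $p$. If $L=0$, record the support of $\ell$ and go to the next $p$.
4. Let $d_i(v)$ be the least length of an $X_i$–$v$ path in $\mathcal H_i^+$, counting both ends. Set $\mathbf S:=\{v:\ell_v\ge1/3\}$.
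5. For $i=m,\dots,1$, define
$$\partial_i(r):=\{v:\ \ell_v<1/3,\ \ d_i(v)-\ell_v\le r<d_i(v),\ \ d_k(v)\le r_k\text{ for all }k\succ i\},$$
$$V_i(r):=\frac Lm+\int_r^{1/3}c(\partial_i(s))\,ds.$$
Choose $r_i\in[0,1/3)$ to minimize $c(\partial_i(r))/V_i(r)$, and add $\partial_i(r_i)$ to $\mathbf S$.
6. Record $\mathbf S$.

Return the cheapest recorded set, divided into stages by Thm. 1.

**Theorem 2 (Logarithmic Approximation).** *Algo. 1 runs in time $m!\cdot\mathrm{poly}(|\mathcal G|,|c|)$ and returns a sequential adjustment set of cost at most $6\ln(m+1)\cdot\mathrm{OPT}$.*

For long treatment sequences, the enumeration can be avoided at a small loss. We recurse on both sides of each cut, following Seymour (1995) and Even et al. (2000).

**Theorem 3 (Approximation for Unbounded $m$).** *A sequential adjustment set of cost at most $8\ln(4m)\ln\log_2(4m)\cdot\mathrm{OPT}$ can be computed in time polynomial in the whole input.*

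### 4.2 Hardness of Finding Cheap Adjustment Sets

If all stage graphs coincide and each $\mathbf T_i$ is a single vertex, a sequential cut is a vertex multicut. For fixed $m$, that problem has a 2-approximation: guess the partition of the terminals and apply the multiway cut algorithm of Garg et al. (2004). A lower bound that grows with $m$ must therefore come from another source. We obtain it from the following problem.

**Definition 3 (Stopping Instance).** *A stopping instance of horizon $m$ has nodes $q$ with weights $w_q>0$ and integer bounds $0\le a_q\le b_q\le m$. It also has links $(q,q',t)$ with $q\ne q'$ and $1\le t\le m$. A solution deletes some nodes and gives each remaining node an integer $\tau(q)\in[a_q,b_q]$, so that*

$$\min\{\tau(q),t\}=\min\{\tau(q'),t\}$$

*for every link with both ends remaining. Its cost is the deleted weight.*

In causal terms, $\tau(q)$ counts the final stages at which a covariate is connected to the current treatment. A link is a collider that affects the last $t$ treatments, and an upper bound is enforced by a mediator.

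**Proposition 2 (Causal Realization).** *Consider a stopping instance with integer weights, optimum $\omega^*$, and $\kappa$ nodes and links in total. For each integer $M\ge1$, there is a DAG with $m$ treatments, one outcome, unit costs and no latent vertices for which*

$$M\omega^*\le\mathrm{OPT}\le M\omega^*+\kappa.$$

*It can be built in time polynomial in $m$, $M$, $\kappa$ and the total weight.*

**Theorem 4 (Two Treatments).** *Finding a smallest sequential adjustment set is NP-hard for $m=2$, even with one outcome and no latent vertices.*

For larger $m$, we use an instance whose nodes are streams of $n$ events. A solution must stop between the first and the last event, and must behave identically on streams that so far differ in one event.

**Definition 4 (Stream Instance).** *The nodes are the sets $q=\{q_1<\dots<q_n\}\subseteq\{1,\dots,m\}$, with $a_q=q_1$ and $b_q=q_n$. For $q\ne q'$, the triple $(q,q',t)$ is a link whenever the multisets $\{\min(q_k,t)\}_{k\le n}$ and $\{\min(q'_k,t)\}_{k\le n}$ share at least $n-1$ elements.*

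Each link on its own is cheap to satisfy. Let each end stop at a uniformly chosen event or be deleted, each option having probability $1/(n+1)$. The two choices can be coupled so that the link always holds. Satisfying all links at once is much more expensive.

**Proposition 3 (Stream Gap).** *If $n\ge1$ and $m\ge4^{n+1}$, the stream instance has positive rational weights of total $1$ under which every solution costs at least $1/2$.*

This instance is modeled on the threshold monitor problem, for which Cohen et al. (2024) prove a logarithmic lower bound in differential privacy. Their hard stream depends on the algorithm. We need one fixed distribution, and we use a birth process whose rate quadruples after each event.

We convert the gap into hardness by the long-code method of Khot and Regev (2008) and Kumar et al. (2011), with a deletion symbol as in Lee (2017).

**Theorem 5 (Logarithmic Hardness).** *Assume the UGC. For every fixed $m\ge64$, it is NP-hard to approximate the size of a smallest sequential adjustment set within any constant factor below $\frac12\lfloor\log_4m\rfloor$. This holds with one outcome and no latent vertices.*

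Thms. 2 and 5 together determine the order of the best ratio.

**Corollary 1 (Approximation Threshold).** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$. The best ratio achievable in polynomial time for a fixed number $m$ of treatments is $\Theta(\log m)$.*

## 5 Conclusion

We characterized the cheapest sequential adjustment sets as cuts in a growing graph (Thm. 1). Static adjustment can be optimized exactly for any number of treatments, whereas sequential adjustment is NP-hard for two (Thm. 4). Under the UGC, the unavoidable loss for $m$ treatments is logarithmic (Thms. 2 and 5). When $m$ is part of the input, our algorithm loses a further factor of $\log\log m$ (Thm. 3). We do not know whether this factor is needed.

## References

- Cohen, E., Lyu, X., Nelson, J., Sarlós, T., and Stemmer, U. (2024). Lower bounds for differential privacy under continual observation and online threshold queries. *COLT*.
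- Dahlhaus, E., Johnson, D. S., Papadimitriou, C. H., Seymour, P. D., and Yannakakis, M. (1994). The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23.
- Dawid, A. P. and Didelez, V. (2010). Identifying the consequences of dynamic treatment strategies: A decision-theoretic overview. *Statistics Surveys*, 4.
- Even, G., Naor, J., Rao, S., and Schieber, B. (2000). Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM*, 47.
- Garg, N., Vazirani, V. V., and Yannakakis, M. (1996). Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25.
- Garg, N., Vazirani, V. V., and Yannakakis, M. (2004). Multiway cuts in node weighted graphs. *Journal of Algorithms*, 50.
- Jung, Y., Park, M. W., and Lee, S. (2024). Complete graphical criterion for sequential covariate adjustment in causal inference. *NeurIPS*.
- Jung, Y., Tian, J., and Bareinboim, E. (2020). Estimating causal effects using weighting-based estimators. *AAAI*.
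- Khot, S. (2002). On the power of unique 2-prover 1-round games. *STOC*.
- Khot, S. and Regev, O. (2008). Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74.
- Kumar, A., Manokaran, R., Tulsiani, M., and Vishnoi, N. K. (2011). On LP-based approximability for strict CSPs. *SODA*.
- Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20.
- Lee, E. (2017). Improved hardness for cut, interdiction, and firefighter problems. *ICALP*.
- Mossel, E. (2010). Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19.
- OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.
- Pearl, J. and Robins, J. (1995). Probabilistic evaluation of sequential plans from causal models with hidden variables. *UAI*.
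- Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15.
- Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7.
- Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21.
- Seymour, P. D. (1995). Packing directed circuits fractionally. *Combinatorica*, 15.
- Smucler, E. and Rotnitzky, A. (2022). A note on efficient minimum cost adjustment sets in causal graphical models. *Journal of Causal Inference*, 10.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.
- van der Zander, B., Liśkiewicz, M., and Textor, J. (2019). Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270.

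## A Proofs

### A.1 Proof of Theorem 1

By acyclicity and the topological order, $\mathrm{An}(\mathbf X^{(i)})\cap\mathrm{De}(\mathbf X^{\ge i})=\{X_i\}$. Therefore

$$\mathbf A_i\cap\mathrm{De}(\mathbf X^{\ge i})=\mathbf D_i\cup\{X_i\}.\tag{A.1}$$

**Lemma A.1.** *Let $\mathbf Z$ be a sequential adjustment set and $y\in\mathbf Y^{\ge i}$. Consider a nondegenerate linear Gaussian model on a subgraph of $\mathcal G$ in which the vertices $\mathbf X^{\ge i+1}$ are isolated. Then the coefficient of $x_i$ in $E[y\mid\mathrm{do}(\mathbf x)]$ equals the coefficient of $X_i$ in the regression of $y$ on $(\mathbf K_i,X_i)$.*

*Proof.* The later treatments are independent of all other variables, so they can be dropped from the conditioning sets in (1). The factors with $j\ge i$ then multiply to $P(\mathbf y^{\ge i},\mathbf z^{\ge i+1}\mid\mathbf k_i,x_i)$. The factors with $j<i$ form a Gaussian density for $(\mathbf Y^{(i-1)},\mathbf Z^{(i)})$ that does not involve $x_i$. Take the mean of $y$ on both sides of (1). ∎

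**Proof of part 1.** We first show that $\mathbf K_i\cap\mathbf D_i=\emptyset$. A vertex $z$ in this intersection would belong to $\mathbf Z^{(i)}$. Let $j\ge i$ be the largest index with $z\in\mathrm{De}(X_j)$. There is then a directed path from $X_j$ through $z$ to some $y\in\mathbf Y^{\ge j}$ that contains no other treatment.

Give the edges of this path coefficient $1$ and all other edges coefficient $0$. The effect of $X_j$ on $y$ is $1$. The regression coefficient is $0$, since $z\in\mathbf K_j$ blocks the only path. This contradicts Lemma A.1.

Now suppose that an $X_i$–$\mathbf T_i$ path in $\mathcal H_i$ avoids $\mathbf Z^{(m)}$, and take a shortest one. It contains no other treatment, because the neighbors of each treatment form a clique. Hence it avoids $\mathbf K_i$. Its last vertex has a child in $\mathbf D_i$, from which a directed path inside $\mathbf D_i$ leads to $\mathbf Y^{\ge i}$. We obtain a walk from $X_i$ to $\mathbf Y^{\ge i}$ that avoids $\mathbf K_i$.

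Let $\mathcal G^\circ$ be $\mathcal G$ without the edges out of $X_i$ and without all edges incident to $\mathbf X^{\ge i+1}$. Every vertex of $\mathbf A_i$ is an ancestor in $\mathcal G^\circ$ of $\{X_i\}\cup\mathbf Y^{\ge i}\cup\mathbf K_i$. The edges from $\mathbf N$ into $\mathbf A_i$, which generate $\mathcal H_i$, are all present in $\mathcal G^\circ$. The walk therefore lies in the moral graph of this ancestral set. By the moralization criterion (Lauritzen et al., 1990), $X_i$ is d-connected in $\mathcal G^\circ$ to some $y\in\mathbf Y^{\ge i}$ given $\mathbf K_i$.

In a generic linear Gaussian model, d-connection implies a nonzero partial correlation (Spirtes et al., 2000, Ch. 3). So some model on $\mathcal G^\circ$ has a nonzero regression coefficient of $X_i$. But $X_i$ has no children in $\mathcal G^\circ$, and its effect is zero. This again contradicts Lemma A.1.

**Proof of part 2.** The sets $\mathbf A_i\setminus\mathbf D_i$ increase with $i$, so $\mathbf Z$ is well defined. By (A.1), $\mathbf Z^{(i)}$ avoids $\mathrm{De}(\mathbf X^{\ge i})$.

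Suppose that, in the graph of Prop. 1, a path from $X_i$ to $\mathbf Y^{\ge i}$ is open given $\mathbf K_i$. Each of its vertices is an ancestor, in that graph, of an endpoint or of $\mathbf K_i$. So the path lies in $\mathbf A_i\cup\mathbf X^{\ge i+1}$.

Let $d$ be the first vertex after $X_i$ that belongs to $\mathrm{De}(\mathbf X^{\ge i})$, and let $u$ precede it. An edge $d\to u$ would force $u=X_i$ by the choice of $d$. This is impossible, as no proper ancestor of $X_i$ descends from $\mathbf X^{\ge i}$. So the edge is $u\to d$. Since it was not removed, $u\neq X_i$ and $d\notin\mathbf X^{\ge i+1}$. By (A.1), $d\in\mathbf D_i$.

The vertices strictly between $X_i$ and $d$ lie in $\mathbf A_i\setminus\mathrm{De}(\mathbf X^{\ge i})$. All treatments, outcomes and members of $\mathbf S$ in this set belong to $\mathbf K_i$. Hence the non-colliders among these vertices lie in $\mathbf N\setminus\mathbf S$.

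The first of these non-colliders is a parent of $X_i$, and the last is $u\in\mathbf T_i$. Consecutive ones are adjacent in $\mathcal G$ or have a common child in $\mathbf A_i$. Together with $X_i$, they form an $X_i$–$\mathbf T_i$ path in $\mathcal H_i$ that avoids $\mathbf S$, a contradiction. Prop. 1 now applies. ∎

### A.2 Proof of Theorem 2

**Step 1: Some map $p$ gives $L\le\mathrm{OPT}$.** Let $\mathbf S^*$ be an optimal cut, and let $C_i$ be the component of $X_i$ in $\mathcal H_i-\mathbf S^*$. Since the graphs grow, $C_j\subseteq C_i$ whenever $j<i$ and the two sets meet. Let $p(j)$ be the least $i>j$ with $X_j\in C_i$, or $\bot$ if there is none.

For $j<i$, we claim that $j\prec i$ exactly when $X_j\in C_i$. The forward direction follows by chaining inclusions. Conversely, let $X_j\in C_i$ and $k=p(j)\le i$. If $k<i$, then $C_k$ meets $C_i$, so $X_k\in C_i$, and $k\prec i$ by induction on $i-j$.

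Thus the edges added to $\mathcal H_i$ join vertices that are already connected in $\mathcal H_i-\mathbf S^*$, and $C_i$ avoids $\mathbf T_i^+$. The indicator of $\mathbf S^*$ is therefore feasible for the augmented program.

**Step 2: Every recorded set is a sequential cut.** If $L=0$, the support of $\ell$ meets every constrained path and costs zero. Otherwise, we show by downward induction on $i$ that the component of $X_i$ in $\mathcal H_i^+-\mathbf S$ lies in $\{d_i\le r_i\}$. This suffices, because $d_i\ge1$ on $\mathbf T_i$. Note that $\mathbf S$ contains only vertices of positive length, and hence no treatment.

For $k\succ i$, the graph $\mathcal H_k^+$ contains $\mathcal H_i^+$ and the edge $X_i-X_k$. By induction, every vertex $v$ of the component satisfies $d_k(v)\le r_k$.

If the claim failed, the component would contain adjacent vertices $u,v$ with $d_i(u)\le r_i<d_i(v)$. Then $d_i(v)-\ell_v\le d_i(u)\le r_i$. So either $\ell_v\ge1/3$ or $v\in\partial_i(r_i)$. In both cases $v\in\mathbf S$, a contradiction.

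**Step 3: Every recorded set costs at most $6\ln(m+1)L$.** Let $L>0$ and $\lambda=3\ln(m+1)$. A vertex $v$ belongs to $\partial_i(r)$ for an interval of radii of length at most $\ell_v$. Hence $V_i(0)\le L/m+L$, and

$$\int_0^{1/3}\frac{c(\partial_i(r))}{V_i(r)}\,dr=\ln\frac{V_i(0)}{V_i(1/3)}\le\ln(m+1).$$

It follows that $c(\partial_i(r_i))\le\lambda V_i(r_i)$.

Say that $v$ is *charged* at $i$ if $v\in\partial_i(s)$ for some $s\in[r_i,1/3)$. In that case $d_i(v)>r_i$, $d_i(v)-\ell_v<1/3$ and $\ell_v<1/3$. Suppose that $v$ is charged at two indices $j<i$.

- If $j\prec i$, the definition of $\partial_j$ gives $d_i(v)\le r_i$, a contradiction.
- If $j\not\prec i$, then $X_j\in\mathbf T_i^+$. But $\mathcal H_i^+$ contains a walk from $X_i$ through $v$ to $X_j$ of length $(d_i(v)-\ell_v)+\ell_v+(d_j(v)-\ell_v)<1$. This contradicts the feasibility of $\ell$.

So each vertex is charged at most once. With $L':=\sum_{v:\ell_v\ge1/3}c_v\ell_v$, we get $\sum_iV_i(r_i)\le2L-L'$. Since $\lambda\ge3$,

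$$c(\mathbf S)\le3L'+\lambda(2L-L')\le2\lambda L.$$

**Running time.** The set $\partial_i(r)$ is constant on each of linearly many intervals $[a,b)$, and $V_i$ is nonincreasing. The minimum in line 5 is therefore attained at a left endpoint and can be found by rational arithmetic. Thm. 1 completes the proof. ∎

### A.3 Proof of Theorem 3

Solve (3) without augmentation, so that $L\le\mathrm{OPT}$. As before, we may assume $L>0$.

**Procedure.** A call takes a vertex set $W$ and a set $J$ of indices whose treatments lie in $W$. The first call is $(\mathbf N\cup\mathbf X,\{1,\dots,m\})$. If $J=\emptyset$, the call does nothing.

Otherwise, let $i=\max J$, and let $d$ be the distance from $X_i$ in $\mathcal H_i[W]$, counting both ends. For $r\in[0,1)$, partition $W$ into

$$I(r)=\{v:d(v)\le r\},\quad \partial(r)=\{v:d(v)-\ell_v\le r<d(v)\},\quad O(r)=\{v:d(v)-\ell_v>r\}.$$

No treatment lies in $\partial(r)$. Split $J\setminus\{i\}$ into $J_I(r)$ and $J_O(r)$ according to the location of the treatments. For a radius chosen below, delete $\partial(r)$ and recurse on $(I(r),J_I(r))$ and $(O(r),J_O(r))$. Exactly $m$ calls have $J\ne\emptyset$.

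**Feasibility.** No edge of $\mathcal H_i$ joins $I(r)$ to $O(r)$, and hence no edge of $\mathcal H_j$ does for $j<i$. By induction, in every call and for each $j\in J$, all edges of $\mathcal H_j$ that leave $W$ end at deleted vertices. The final component of $X_i$ in $\mathcal H_i$ therefore lies in $I(r)$, which avoids $\mathbf T_i$.

**Choice of radius.** Define $\Phi=\Phi(W,J):=\sum_{v\in W}c_v\ell_v+|J|L/m\le2L$, and

$$f(r):=\frac1\Phi\left(\frac L{2m}+|J_I(r)|\frac Lm+\int_0^rc(\partial(s))\,ds\right).$$

The integral counts $c_v\ell_v$ in full for $v\in I(r)$, at most in full for $v\in\partial(r)$, and not at all for $v\in O(r)$. Hence

$$f(r)\Phi\ge\Phi(I(r),J_I(r))+\frac L{2m},\qquad(1-f(r))\Phi\ge\Phi(O(r),J_O(r))+\frac L{2m}.\tag{A.2}$$

In particular, $f$ takes values in $[\frac1{4m},1-\frac1{4m}]$. It is piecewise linear with slope $c(\partial(r))/\Phi$, and its jumps are upward. Let $h(s)=-s\ln s-(1-s)\ln(1-s)$. Then

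$$\int_0^1\frac{c(\partial(r))}{\Phi\,h(f(r))}\,dr\le2\int_{1/(4m)}^{1/2}\frac{ds}{s\ln(1/s)}=2\ln\log_2(4m)=:C.$$

On each of the linearly many pieces the integrand is convex, since $h$ is positive and concave. Its value at the midpoint of some piece is therefore at most $C$. Evaluating these values approximately, we find in polynomial time a radius with $c(\partial(r))\le2C\Phi\,h(f(r))$.

**Cost.** Let $F(z)=z\ln(2mz/L)$, which is nonnegative and increasing for $z\ge L/(2m)$. We claim that a call and its descendants delete cost at most $2CF(z)$ for every $z\ge\max\{\Phi,L/(2m)\}$.

This is clear if $J=\emptyset$. Otherwise, by (A.2) and induction, the cost is at most

$$2C\big[\Phi\,h(f)+F(f\Phi)+F((1-f)\Phi)\big]=2CF(\Phi),$$

where $f=f(r)$. For the first call, the bound is $2CF(2L)=8\ln(4m)\ln\log_2(4m)\,L$. Apply Thm. 1. ∎

### A.4 Proof of Proposition 2

Take treatments $X_1,\dots,X_m$, each a parent of the outcome $Y$. Add the following covariates.

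- For each node $q$, add a *block* of $Mw_q$ parentless vertices. Each is a parent of the last $a_q$ treatments.
- For each link $e=(q,q',t)$, add a collider $C_e$ whose parents are the blocks of $q$ and $q'$. It is a parent of the last $t$ treatments.
- For each node $q$ with $b_q<m$, add a mediator $F_q$ whose parents are the block of $q$ and $X_{m-b_q}$. It is a parent of $Y$.

There are at most $\kappa$ colliders and mediators. We have $\mathbf D_i=\{Y\}\cup\{F_q:b_q\le m-i\}$. So the block of $q$ lies in $\mathbf T_i$ if $b_q\le m-i$, and avoids $\mathbf T_i$ otherwise. Moreover, $C_e\in\mathbf A_i$ exactly when $t>m-i$.

**Upper bound.** Given a solution $\tau$, let $\mathbf S$ consist of all colliders, all mediators, and the blocks of the deleted nodes. Fix $i$, and call a remaining block *exposed* if $\tau(q)>m-i$.

A remaining block that is a parent of some $X_j$ with $j\le i$ is exposed, because $\tau(q)\ge a_q>m-j$. Every other edge of $\mathcal H_i-\mathbf S$ between different blocks comes from a link with $t>m-i$. The two ends of such a link are both exposed or both unexposed. Thus $X_i$ reaches only treatments and exposed blocks. No exposed block lies in $\mathbf T_i$, since $\tau(q)\le b_q$. So $\mathbf S$ is a sequential cut, and $\mathrm{OPT}\le M\omega^*+\kappa$.

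**Lower bound.** Given a sequential cut $\mathbf S$, delete the nodes whose whole block lies in $\mathbf S$. Their weight is at most $|\mathbf S|/M$. For each other node $q$, choose a vertex $v_q\notin\mathbf S$ in its block.

Both $\mathcal H_i$ and $\mathrm{Pa}(X_i)$ grow with $i$. The stages at which $v_q$ is connected to $X_i$ in $\mathcal H_i-\mathbf S$ therefore form a final segment of $\{1,\dots,m\}$. Let $\tau(q)$ be its length.

The edges into the last $a_q$ treatments give $\tau(q)\ge a_q$. If $b_q<m$, then $v_q\in\mathbf T_{m-b_q}$, which gives $\tau(q)\le b_q$. For a link $(q,q',t)$, the vertices $v_q$ and $v_{q'}$ are adjacent in the last $t$ stage graphs, so the link holds. Hence $\omega^*\le|\mathbf S|/M$. ∎

### A.5 Proof of Theorem 4

Subdividing every edge of a graph twice raises its vertex cover number by the number of edges (Poljak, 1974). The resulting graph has a proper coloring $\chi$ that gives $0$ to the original vertices and $1,2$ to the two new vertices on each edge.

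Make each vertex $q$ a node of weight $1$ with $a_q=b_q=\chi(q)$. Make each edge $qq'$ a link $(q,q',2)$. In this instance of horizon $2$, the deleted sets of solutions are exactly the vertex covers. Prop. 2 with $M=\kappa+1$ recovers the vertex cover number as $\lfloor\mathrm{OPT}/M\rfloor$. ∎

### A.6 Proof of Proposition 3

Let $g_1,\dots,g_{n+1}$ be independent geometric variables on $\{1,2,\dots\}$, where $g_j$ has success probability $p_j=4^{j-n-1}$. In particular, $g_{n+1}=1$. Put $Q_j=g_1+\dots+g_j$, and give node $q$ the weight $P(\{Q_1,\dots,Q_n\}=q)$.

Since $E[Q_n]<4^{n+1}/3\le m/3$, Markov's inequality shows that the total weight is at least $2/3$. We will prove that any solution keeps weight at most $1/3$. The proposition then follows by normalizing.

For a kept node $q$, let $t=\tau(q)$ and $j=|q\cap[1,t]|$. The bounds give $1\le j\le n$. Define the *record* of $q$ as $(\eta,t)$, where $\eta=\{q_1,\dots,q_{j-1}\}$. Each record determines $j$ and two events:

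$$E(\eta,t)=\big\{\{Q_1,\dots,Q_{j-1}\}=\eta,\ Q_j\le t<Q_{j+1}\big\},$$
$$E'(\eta,t)=\big\{\{Q_1,\dots,Q_{j-1}\}=\eta,\ Q_j>t\big\}.$$

Every kept node lies in the event $E$ of its record. For $j=n$, this uses $t\le q_n$.

**Step 1: $P(E(\eta,t))\le\frac13P(E'(\eta,t))$.** Let $s=t-\max\eta$, with $\max\emptyset=0$, and let $p=p_j$. Then

$$P(g_j\le s<g_j+g_{j+1})=\sum_{k=1}^sp(1-p)^{k-1}(1-4p)^{s-k}=\frac{(1-p)^s-(1-4p)^s}{3}\le\frac13P(g_j>s).$$

Multiply both sides by the probability that the first $j-1$ points form $\eta$.

**Step 2: The events $E'$ of distinct records are disjoint.** The event $E'(\eta,t)$ says that the points up to time $t$ are exactly $\eta$. Distinct records with the same $t$ therefore give disjoint events.

Suppose that kept nodes $q,q'$ have records $(\eta,t)$ and $(\eta',t')$ with $t<t'$, and that their events $E'$ meet. Then $\eta'\cap[1,t]=\eta$. So each of $q\cap[1,t]$ and $q'\cap[1,t]$ consists of $\eta$ and at most one more point.

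After truncation at $t+1$, both multisets contain $\eta$ and at least $n-1-|\eta|$ copies of $t+1$. Hence $(q,q',t+1)$ is a link. It is violated, because $\tau(q)=t$ and $\tau(q')\ge t+1$. This is a contradiction.

Summing over distinct records, the kept weight is at most $\sum P(E)\le\frac13\sum P(E')\le\frac13$. ∎

### A.7 Proof of Theorem 5

We use two published results. A *unique game* has a set $U$ of variables, labels $[R]$, and constraints $(u,v,\pi)$, where $\pi$ is a permutation of $[R]$. A labeling $\lambda$ satisfies the constraint if $\pi(\lambda(u))=\lambda(v)$. An assignment of lists $\Lambda(u)\subseteq[R]$ satisfies it if $\pi(\Lambda(u))\cap\Lambda(v)\ne\emptyset$.

**Lemma A.2 (Khot and Regev, 2008, Sec. 3).** *Assume the UGC. For all $\varepsilon,\gamma>0$ and every integer $s\ge1$, there is an $R$ for which it is NP-hard to distinguish the following cases.*

- *YES: Some labeling satisfies all constraints inside a set of at least $(1-\varepsilon)|U|$ variables.*
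- *NO: No assignment of lists of size at most $s$ satisfies all constraints inside a set of at least $\gamma|U|$ variables.*

For a function on a product space, let $\mathrm{Inf}_k(f)$ be the expected variance of $f$ given all coordinates except the $k$th. Call a distribution on $\Omega\times\Omega$ *connected* if its support is a connected bipartite graph. A connected distribution has maximal correlation below $1$.

**Lemma A.3 (Mossel, 2010, Thm. 1.14 and Prop. 1.15).** *Let $\Omega$ be finite, let $\nu$ be connected, and let $\delta>0$. There is a $\theta>0$ such that the following holds for all $R$. If $f,g:\Omega^R\to[0,1]$ have means at least $\delta$ under the respective marginals, and $\min\{\mathrm{Inf}_k(f),\mathrm{Inf}_k(g)\}\le\theta$ for all $k$, then $E_{\nu^R}[f(\alpha)g(\beta)]>0$.*

Set $n=\lfloor\log_4m\rfloor-1$ and $\Omega=\{0,1,\dots,n\}$, and fix a small rational $\varepsilon>0$. An *erasure* replaces a symbol by $0$ with probability $\varepsilon$. Let $\mu_1$ and $\mu$ be the laws of a uniform symbol after one and two independent erasures. Then $\mu(0)\le\frac1{n+1}+2\varepsilon$.

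For permutations $\sigma$ of $\Omega$ and $\pi$ of $[R]$, call $\alpha,\beta\in\Omega^R$ *$(\sigma,\pi)$-compatible* if, for every $k$,

$$\alpha_k=0\quad\text{or}\quad\beta_{\pi(k)}=0\quad\text{or}\quad\beta_{\pi(k)}=\sigma(\alpha_k).$$

**Lemma A.4.** *There is an integer $s_0$, independent of $R$, such that each $A\subseteq\Omega^R$ can be given a list $\Lambda(A)\subseteq[R]$ of size at most $s_0$ with the following property. If $\mu^R(A),\mu^R(A')\ge\varepsilon/m$ and $\pi(\Lambda(A))\cap\Lambda(A')=\emptyset$, then $A\times A'$ contains a $(\sigma,\pi)$-compatible pair for every $\sigma$.*

*Proof.* Let $f_A(\alpha)$ be the probability that independent erasures of the coordinates of $\alpha$ produce a point of $A$. Under $\mu_1^R$, this function has mean $\mu^R(A)$.

The joint law of a $\mu_1$-symbol and its erasure is connected, so its maximal correlation is some $\rho<1$. The erasure operator respects the Efron–Stein decomposition and contracts the norm of a component of degree $d$ by a factor of at most $\rho^d$ (Mossel, 2010, Sec. 2). Therefore $\sum_k\mathrm{Inf}_k(f_A)\le\max_{d\ge1}d\rho^{2d}$, a bound independent of $R$.

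Let $\nu_\sigma$ be the law of $(a,\sigma(a))$ after independent erasures of the two entries, with $a$ uniform. Both marginals are $\mu_1$. The support contains $(a,0)$ and $(0,a)$ for all $a$, so $\nu_\sigma$ is connected.

Choose $\theta$ from Lemma A.3 to work for $\delta=\varepsilon/m$ and all $\sigma$. Put $\Lambda(A)=\{k:\mathrm{Inf}_k(f_A)>\theta\}$. These lists have bounded size. After reordering coordinates by $\pi$, Lemma A.3 gives a compatible pair with $f_A(\alpha)f_{A'}(\beta)>0$. Some further erasure of this pair lies in $A\times A'$, and erasures preserve compatibility. ∎

**Construction.** Take the stream instance with the weights $w_q$ of Prop. 3. For each link $e=(q,q',t)$, choose a permutation $\sigma_e$ of $\Omega$ such that

$$\min(q_a,t)=\min(q'_{\sigma_e(a)},t)\quad\text{whenever }a\ne0\text{ and }\sigma_e(a)\ne0.\tag{A.3}$$

To obtain one, match $n-1$ shared elements. Then send the leftover index of $q$ to $0$, and send $0$ to the leftover index of $q'$.

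Let $K$ be $m^2$ times the number of links. Take a unique game from Lemma A.2 with parameters $\varepsilon$, $\gamma=\varepsilon/K$ and $s=2s_0$. Define a new stopping instance as follows.

- Its nodes are the triples $(u,q,\alpha)$, where $u\in U$, $q$ is a stream, and $\alpha\in\Omega^R$. Such a node has the bounds of $q$ and weight $w_q\,\mu^R(\alpha)/|U|$.
- For every constraint $(u,v,\pi)$, every link $e=(q,q',t)$ and every $(\sigma_e,\pi)$-compatible pair $\alpha,\beta$, it has the link $((u,q,\alpha),(v,q',\beta),t)$.

The total weight is $1$. The size is polynomial, since $m$ and $R$ are constants.

**YES case.** Let $\lambda$ satisfy all constraints inside $U_0$, where $|U_0|\ge(1-\varepsilon)|U|$. Delete $(u,q,\alpha)$ if $u\notin U_0$ or $\alpha_{\lambda(u)}=0$. Give every other node the value $q_a$, where $a=\alpha_{\lambda(u)}$. By compatibility and (A.3), all links hold. The cost is at most $\frac1{n+1}+3\varepsilon$.

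**NO case.** Suppose that a solution costs at most $\frac12-2\varepsilon$. Call $u$ *cheap* if less than a fraction $\frac12-\varepsilon$ of the weight of the nodes $(u,\cdot,\cdot)$ is deleted. By Markov's inequality, at least $\varepsilon|U|$ variables are cheap.

Fix a cheap $u$. Call a stream $q$ *lost* if the set of $\alpha$ for which $(u,q,\alpha)$ is kept has measure less than $\varepsilon$. The lost streams have total weight less than $(\frac12-\varepsilon)/(1-\varepsilon)<\frac12$.

For every other stream $q$, some value $\tau_u(q)\in[q_1,q_n]$ is taken on a set $A_{u,q}\subseteq\Omega^R$ of measure at least $\varepsilon/m$. By Prop. 3, $\tau_u$ violates a link $e=(q,q',t)$ between streams that are not lost. Choose one, and call $(e,\tau_u(q),\tau_u(q'))$ the *type* of $u$.

There are at most $K$ types, so a set $U_1$ of at least $\gamma|U|$ cheap variables shares one type, with link $e=(q,q',t)$. Give each $u\in U_1$ the list $\Lambda(A_{u,q})\cup\Lambda(A_{u,q'})$. In the NO case, these lists fail some constraint $(u,v,\pi)$ inside $U_1$.

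Lemma A.4 then gives a $(\sigma_e,\pi)$-compatible pair $\alpha\in A_{u,q}$ and $\beta\in A_{v,q'}$. The nodes $(u,q,\alpha)$ and $(v,q',\beta)$ are kept and are joined by a link with parameter $t$. Their values are $\tau_u(q)$ and $\tau_v(q')=\tau_u(q')$, which violate that link. This contradiction shows that every solution costs more than $\frac12-2\varepsilon$.

**Passing to causal graphs.** Multiply all weights by a suitable constant times $|U|$ to make them integers, and apply Prop. 2 with $M=\lceil\kappa/\varepsilon\rceil$. The bounds on $\mathrm{OPT}$ in the two cases differ by a factor of at least

$$\frac{\frac12-2\varepsilon}{\frac1{n+1}+4\varepsilon}.$$

As $\varepsilon\to0$, this tends to $\frac{n+1}2=\frac12\lfloor\log_4m\rfloor$. ∎
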